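# A SHORT PROOF OF STRONG CONVERGENCE FOR A HYBRID GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

*Zheng and Yin proved the strong convergence of a hybrid gradient projection method for a solvable constrained convex minimization problem with $\varsigma$-Lipschitz gradient in a Hilbert space. We give a short, self-contained proof of their theorem. It rests on a linear recursive inequality for one quantity: the squared distance to the limit plus a multiple of the objective gap. As in their theorem, the step sizes stay in a compact subinterval of $(0,2/\varsigma)$, and the method has a strongly monotone Lipschitz perturbation whose weights tend to zero and have divergent sum. Their condition on consecutive step sizes is not needed.*

**Keywords:** convex minimization, gradient projection, hybrid method, Lyapunov function, strong convergence.

**MSC2020:** 90C25, 47J25.

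## 1. Introduction

Throughout, $\mathcal C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $P_{\mathcal C}$ is the metric projection onto $\mathcal C$. This map is nonexpansive, and $P_{\mathcal C}(q)$ is the only point $z\in\mathcal C$ for which

$$\langle q-z,u-z\rangle\le 0,\quad \forall u\in\mathcal C. \tag{1}$$

We are concerned with the problem

$$\min_{x\in\mathcal C}\varphi(x), \tag{2}$$

where $\varphi$ is convex and has a $\varsigma$-Lipschitz gradient. Its solution set $\mathrm{Sol}(\mathcal C,\varphi)$ is assumed to be nonempty.

For $0<\varpi<2/\varsigma$, the gradient projection iterates $x_{n+1}=P_{\mathcal C}(x_n-\varpi\nabla\varphi(x_n))$ converge weakly to a solution of (2), but they need not converge in norm ([14]). Norm convergence can be restored by a vanishing strongly monotone perturbation, as in hybrid steepest descent and viscosity methods ([8, 14, 15]). Zheng and Yin [16, Theorem 3.1] proved such a result for Algorithm 3.1 below.

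Their proof first bounds the iterates. It then writes the gradient projection operators as averaged maps, which rests on the Baillon–Haddad theorem [4], and compares consecutive operators in order to apply Suzuki's lemma [12]. It ends with the demiclosedness principle, a subsequence argument and Xu's lemma [13].

The shortest alternative known to us uses Maingé's subsequence technique [7], or the theory of strongly nonexpansive and quasinonexpansive sequences of maps ([1, 2]). That route avoids comparing consecutive operators, so we do not claim the removal of the condition $\varpi_{n+1}-\varpi_n\to0$ as a new idea. It still needs averagedness, boundedness, demiclosedness, and a lemma or case analysis for the nonmonotone sequence of distances to the limit.

The work closest in method is that of May [9], who uses function values to treat gradient projection with a Tikhonov term. There the perturbation is the gradient of a strongly convex function and the regularization parameters decrease, so a regularized objective eventually decreases along the iterates. Neither assumption is available in Algorithm 3.1.

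In this paper we prove the theorem of Zheng and Yin from two elementary inequalities. For the intended limit $\hat x$ and a suitable $c>0$, put

$$E_n=\|x_n-\hat x\|^2+c\big(\varphi(x_n)-\min_{\mathcal C}\varphi\big).$$

We show that, for each $\varepsilon>0$ and all large $n$,

$$E_{n+1}\le(1-\eta\tau_n)E_n+3\varepsilon\tau_n,$$

where $\eta>0$ is fixed and $\tau_n$ is the weight of the perturbation. Convergence follows at once. None of the tools listed above is used, and we do not need to show beforehand that the iterates are bounded or asymptotically regular.

## 2. Preliminaries

**Definition 2.1.** *A map $\psi:\mathcal C\to\mathcal H$ is contractive with coefficient $\delta\in(0,1)$ if $\|\psi(x)-\psi(y)\|\le\delta\|x-y\|$ for all $x,y\in\mathcal C$.*

**Definition 2.2.** *A bounded linear map $\phi:\mathcal H\to\mathcal H$ is strongly positive with coefficient $\sigma>0$ if $\langle\phi(x),x\rangle\ge\sigma\|x\|^2$ for all $x\in\mathcal H$.*

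In this section, $\varphi:\mathcal C\to\mathbb R$ is convex and Fréchet differentiable, $\nabla\varphi$ is $\varsigma$-Lipschitz on $\mathcal C$, and $\mathrm{Sol}(\mathcal C,\varphi)\neq\emptyset$. After subtracting a constant, we assume that

$$\min_{\mathcal C}\varphi=0 .$$

Apart from the properties of the projection and Banach's contraction principle, we use two textbook facts (see [5]). First, a continuous convex function on a nonempty bounded closed convex subset of $\mathcal H$ attains its minimum. Second,

$$0\le\varphi(v)-\varphi(y)-\langle\nabla\varphi(y),v-y\rangle\le\frac{\varsigma}{2}\|v-y\|^2,\quad\forall v,y\in\mathcal C. \tag{3}$$

The left inequality is convexity, and the right one follows by integrating $\nabla\varphi$ along the segment $[y,v]$.

The first lemma estimates a gradient projection step taken from $y$ in terms of the value of $\varphi$ at another point $x$. The device of testing the step against a combination of $x$ and a minimizer comes from the analysis of accelerated gradient methods ([6, 10]).

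**Lemma 2.1.** *Let $p\in\mathrm{Sol}(\mathcal C,\varphi)$, and let $\varpi,c>0$ satisfy $c\left(\frac1\varpi-\frac\varsigma2\right)\ge2$. If $x,y\in\mathcal C$ and $z=P_{\mathcal C}(y-\varpi\nabla\varphi(y))$, then*

$$\|z-p\|^2+c\varphi(z)\le\|y-p\|^2+(c-2\varpi)\varphi(x)+\frac{c^2}{4\varpi^2}\|y-x\|^2 .$$

*Proof.* Put $t=2\varpi/c\in(0,1)$, $u=(1-t)x+tp\in\mathcal C$ and $d=y-z$. Using (3) at $v=z$ and $v=u$, and then (1), we get

$$\varphi(z)-\varphi(u)\le\langle\nabla\varphi(y),z-u\rangle+\frac\varsigma2\|d\|^2\le\frac1\varpi\langle d,z-u\rangle+\frac\varsigma2\|d\|^2 .$$

Multiply by $c$ and substitute $z-u=t(y-p)+(1-t)(y-x)-d$. The assumption on $c$ gives

$$c\varphi(z)-c\varphi(u)\le\Big[2\langle d,y-p\rangle-\|d\|^2\Big]+\Big[2\big\langle d,\tfrac{1-t}{t}(y-x)\big\rangle-\|d\|^2\Big].$$

The first bracket equals $\|y-p\|^2-\|z-p\|^2$. The second is at most $t^{-2}\|y-x\|^2$, since $2\langle d,v\rangle-\|d\|^2\le\|v\|^2$ for every $v$. Finally, convexity and $\varphi(p)=0$ give $c\varphi(u)\le(c-2\varpi)\varphi(x)$. □

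The second lemma extends a linear inequality from $\mathrm{Sol}(\mathcal C,\varphi)$ to all of $\mathcal C$, at the price of a penalty. It is a form of the classical exterior penalty principle. Related estimates are used in [3, 9, 11].

**Lemma 2.2.** *Let $p,w\in\mathcal H$ satisfy $\langle w,x-p\rangle\ge0$ for all $x\in\mathrm{Sol}(\mathcal C,\varphi)$. For any $\eta,\varepsilon>0$ there is $M\ge0$ such that*

$$\langle w,x-p\rangle+\eta\|x-p\|^2+\varepsilon\ge-M\varphi(x),\quad\forall x\in\mathcal C .$$

*Proof.* Call the left side $h(x)$, and let $D=\{x\in\mathcal C:h(x)\le0\}$. Outside $D$ the inequality holds for every $M\ge0$, so we may assume $D\ne\emptyset$. The set $D$ is bounded, closed and convex. It contains no point of $\mathrm{Sol}(\mathcal C,\varphi)$, because $h\ge\varepsilon$ there. Hence $\varphi$ attains a minimum $m>0$ on $D$. Completing the square gives $h\ge-\|w\|^2/(4\eta)$, so $M=\|w\|^2/(4\eta m)$ works on $D$ as well. □

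## 3. Main results

Let $\varphi:\mathcal C\to\mathbb R$ be convex and Fréchet differentiable, with $\varsigma$-Lipschitz gradient. The method of [16] is as follows.

**Algorithm 3.1.** *Take a contractive map $\psi:\mathcal C\to\mathcal H$ with coefficient $\delta\in(0,1)$, a strongly positive bounded linear map $\phi:\mathcal H\to\mathcal H$ with coefficient $\sigma$, a number $\mu>0$, and sequences $\{\varpi_n\}\subset(0,2/\varsigma)$ and $\{\tau_n\}\subset(0,1)$. Starting from any $x_0\in\mathcal C$, compute*

$$x_{n+1}=P_{\mathcal C}(I-\varpi_n\nabla\varphi)P_{\mathcal C}\big(\tau_n\mu\psi(x_n)+(I-\tau_n\phi)x_n\big),\quad n\ge0. \tag{4}$$

The next statement is [16, Theorem 3.1] without the hypothesis $\varpi_{n+1}-\varpi_n\to0$.

**Theorem 3.1.** *Let $\mathrm{Sol}(\mathcal C,\varphi)\ne\emptyset$, and assume:*

(C1): $\tau_n\to0$, $\sum_{n=0}^\infty\tau_n=\infty$ *and* $0<\mu<\sigma/\delta$;

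(C2): $0<\liminf_{n\to\infty}\varpi_n\le\limsup_{n\to\infty}\varpi_n<2/\varsigma$.

*Then exactly one point $\hat x\in\mathrm{Sol}(\mathcal C,\varphi)$ satisfies*

$$\langle\phi(\hat x)-\mu\psi(\hat x),x-\hat x\rangle\ge0,\quad\forall x\in\mathrm{Sol}(\mathcal C,\varphi), \tag{5}$$

*and the iterates (4) converge to $\hat x$ in norm.*

*Proof.* We may assume $\min_{\mathcal C}\varphi=0$. Put $F=\phi-\mu\psi$ and $\eta=(\sigma-\mu\delta)/2>0$. Then $F$ is Lipschitz with constant $\kappa=\|\phi\|+\mu\delta$, and

$$\langle Fx-Fy,x-y\rangle\ge2\eta\|x-y\|^2,\quad\forall x,y\in\mathcal C. \tag{6}$$

The set $S=\mathrm{Sol}(\mathcal C,\varphi)$ is closed and convex. For small $s>0$, the map $P_S(I-sF):S\to S$ is a contraction with constant $(1-4\eta s+\kappa^2s^2)^{1/2}$. By (1), applied to $S$, its unique fixed point $\hat x$ is the unique solution of (5).

By (C2), $a=\inf_n\varpi_n$ is positive, and there is $c>0$ with $c\big(\frac1{\varpi_n}-\frac\varsigma2\big)\ge2$ for all $n$. Set

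$$r_n=\|x_n-\hat x\|,\qquad E_n=r_n^2+c\varphi(x_n),\qquad y_n=P_{\mathcal C}(x_n-\tau_nFx_n).$$

Then (4) reads $x_{n+1}=P_{\mathcal C}(y_n-\varpi_n\nabla\varphi(y_n))$. Since $P_{\mathcal C}$ is nonexpansive and fixes $x_n$ and $\hat x$,

$$\|y_n-x_n\|\le\tau_n\|Fx_n\|,\qquad\|y_n-\hat x\|^2\le r_n^2-2\tau_n\langle Fx_n,x_n-\hat x\rangle+\tau_n^2\|Fx_n\|^2 .$$

Also $\|Fx_n\|^2\le(\|F\hat x\|+\kappa r_n)^2\le(\|F\hat x\|^2+\kappa^2)(1+r_n^2)$. Therefore Lemma 2.1, with $(p,x,y,z)=(\hat x,x_n,y_n,x_{n+1})$, yields

$$E_{n+1}\le E_n-2a\varphi(x_n)-2\tau_n\langle Fx_n,x_n-\hat x\rangle+K\tau_n^2(1+r_n^2), \tag{7}$$

where $K=\big(1+\frac{c^2}{4a^2}\big)(\|F\hat x\|^2+\kappa^2)$.

Fix $\varepsilon>0$. By (5), Lemma 2.2 applies with $p=\hat x$ and $w=F\hat x$. Together with (6), it gives a constant $M$, independent of $n$, such that

$$\langle Fx_n,x_n-\hat x\rangle\ge2\eta r_n^2+\langle F\hat x,x_n-\hat x\rangle\ge\eta r_n^2-\varepsilon-M\varphi(x_n).$$

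Inserting this in (7), we obtain

$$E_{n+1}\le E_n-(2\eta-K\tau_n)\tau_nr_n^2-(2a-2M\tau_n)\varphi(x_n)+(2\varepsilon+K\tau_n)\tau_n .$$

Since $\tau_n\to0$, there is $N$ such that $K\tau_n\le\min\{\eta,\varepsilon\}$, $2a-2M\tau_n\ge c\eta\tau_n$ and $\eta\tau_n<1$ for all $n\ge N$. Hence

$$E_{n+1}\le(1-\eta\tau_n)E_n+3\varepsilon\tau_n,\quad\forall n\ge N. \tag{8}$$

Subtract $3\varepsilon/\eta$ from both sides and iterate. As $\sum\tau_n=\infty$,

$$E_{n+1}-\frac{3\varepsilon}\eta\le\Big(E_N-\frac{3\varepsilon}\eta\Big)\prod_{k=N}^n(1-\eta\tau_k)\longrightarrow0 .$$

Thus $\limsup_{n}E_n\le3\varepsilon/\eta$ for every $\varepsilon>0$, and so $\|x_n-\hat x\|^2\le E_n\to0$. □

**Remark 3.1.** The proof uses $\phi$, $\psi$ and $\mu$ only through (6) and the Lipschitz continuity of $F$. It therefore works for every strongly monotone Lipschitz map $F:\mathcal C\to\mathcal H$. In particular, $\phi$ need not be self-adjoint. The statement in [16] allows this case too, but the proof there uses the bound $\|I-\tau\phi\|\le1-\sigma\tau$, which can then fail for every $\tau>0$. An example is $\phi=\sigma I+J$, with $J$ the rotation of $\mathbb R^2$ through a right angle, for which $\|I-\tau\phi\|^2=(1-\sigma\tau)^2+\tau^2$.

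## 4. Conclusions

We have proved the strong convergence of Algorithm 3.1 under (C1) and (C2), for a solvable convex problem with Lipschitz gradient. This contains the theorem of Zheng and Yin in full. The simplification comes from adding the objective gap to the squared distance. By Lemma 2.1, the gradient projection step lowers this sum by a fixed multiple of the gap, up to an error of second order in $\tau_n$. By Lemma 2.2, that gain absorbs the unfavorable part of the perturbation, up to an arbitrarily small multiple of $\tau_n$. The resulting inequality (8) replaces the separate arguments for boundedness, asymptotic regularity and weak cluster points.

## REFERENCES

[1] *K. Aoyama and Y. Kimura*, Strong convergence theorems for strongly nonexpansive sequences, Appl. Math. Comput., **217**(2011), 7537-7545.

[2] *K. Aoyama and F. Kohsaka*, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl., **2014**(2014), Article Number 17.

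[3] *H. Attouch and M.-O. Czarnecki*, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations, **248**(2010), 1315-1344.

[4] *J.-B. Baillon and G. Haddad*, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, Israel J. Math., **26**(1977), 137-150.

[5] *H. H. Bauschke and P. L. Combettes*, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[6] *A. Beck and M. Teboulle*, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., **2**(2009), 183-202.

[7] *P.-E. Maingé*, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal., **16**(2008), 899-912.

[8] *G. Marino and H. K. Xu*, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl., **318**(2006), 43-52.

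[9] *R. May*, On the strong convergence of the gradient projection algorithm with Tikhonov regularizing term, arXiv:1910.07873, 2019.

[10] *Y. Nesterov*, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl., **27**(1983), 372-376.

[11] *J. Peypouquet*, Coupling the gradient method with a general exterior penalization scheme for convex minimization, J. Optim. Theory Appl., **153**(2012), 123-138.

[12] *T. Suzuki*, Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces, Fixed Point Theory Appl., **2005**(2005), 103-123.

[13] *H. K. Xu*, Iterative algorithms for nonlinear operators, J. London Math. Soc., **66**(2002), 240-256.

[14] *H. K. Xu*, Averaged mappings and the gradient-projection algorithm, J. Optim. Theory Appl., **150**(2011), 360-378.

[15] *I. Yamada*, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Stud. Comput. Math., vol. 8, North-Holland, Amsterdam, 2001, 473-504.

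[16] *L. Zheng and T.-C. Yin*, Hybrid iterative techniques approach to a minimization problem.
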